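# On the Optimal Sample Complexity of Second-Order Actor-Critic Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Mu and Klabjan (2024) proved that an actor-critic algorithm with a linear critic reaches an $\epsilon$-second-order stationary point after $\tilde O(\epsilon^{-14.5})$ samples. For general policy parametrizations, the best bound known for any method is $\tilde O(\epsilon^{-3})$. We give an actor-critic algorithm that needs $\tilde O(\epsilon^{-2})$ samples, which is optimal in $\epsilon$. It also tightens the curvature tolerance from $\sqrt\epsilon$ to $\epsilon$, allows critic approximation error, and needs no assumption on gradient noise, mixing, or feature coverage. The bound is independent of the number of states and actions and exponential in the dimension of the critic. We prove that, under our assumptions, this exponential dependence is necessary for every rate $\epsilon^{-a}$ with $a<3$.

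## 1. Introduction

Policy gradient methods maximize a nonconvex objective, so a point with a small gradient may be a saddle point. This motivates the search for second-order stationary points, at which the Hessian also has no large positive eigenvalue. The available derivative estimates are usually biased, because trajectories are truncated and value functions are learned.

Mu and Klabjan (2024) gave the first second-order analysis that accounts for both sources of bias. Their Theorems 3.6 and 3.7 yield $\tilde O(\epsilon^{-6.5})$ iterations for vanilla policy gradient. Their actor-critic result, Theorem 4.11, assumes that the action-value functions of the policy class are linear in known features. It spends $\tilde O(\epsilon^{-8})$ TD(0) steps on each of $\tilde O(\epsilon^{-6.5})$ iterations. In these bounds, a critic only adds cost.

We show that the same linearity assumption lowers the sample complexity to $\tilde O(\epsilon^{-2})$. A stored transition gives a valid Bellman equation for every policy, but the stored equations may fail to determine the value of the current one. Our critic detects this failure. It repairs it by rerunning an earlier sequence of policies and appending one step of the current policy. A volume argument bounds the number of repairs, independently of the number of actor updates.

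**Related Work**

*Escaping Saddle Points.* With stochastic Hessians, the rate $\epsilon^{-3}$ is optimal in the oracle model of Arjevani et al. (2020). Chen et al. (2026) obtain $\tilde\Theta(\epsilon^{-3}+\omega^{-3})$ for curvature tolerance $\omega$ when sample losses can be reevaluated at any point. Our actor is not new. Randomly signed curvature steps appear in both of these works and in Li and Wright (2023). The separate accounting of drift and random motion in Theorem 3.3 follows Chen et al., who attribute it to earlier work of Wu et al.

*Vanilla Policy Gradient.* Second-order guarantees have improved from $\tilde O(\epsilon^{-9})$ (Zhang et al., 2020) to $\tilde O(\epsilon^{-4.5})$ (Yang et al., 2021), $O(\epsilon^{-3.5})$ (Maniyar et al., 2024), and $\tilde O(\epsilon^{-3})$ (Khorasani et al., 2025). Paczolay et al. (2026) give oracle-level evidence that $\epsilon^{-3}$ is optimal even for first-order points. Montenegro et al. (2025) obtain a faster first-order rate by reusing trajectories, assuming a uniform bound on the divergence between trajectory distributions. We make no such assumption.

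*Actor-critic Algorithms.* For general parametrizations, Xu et al. (2020) and Olshevsky and Gharesifard (2023) need $\tilde O(\epsilon^{-4})$ samples to reach $\|\nabla J\|\le\epsilon$. Their rates read $\epsilon^{-2}$ because they measure the squared norm. Global rates of order $\epsilon^{-2}$ are known for particular parametrizations or MDP structures (Kumar et al., 2026; Lin et al., 2026). Weisz et al. (2023) obtain polynomial sample complexity when *every* policy has a linear action-value function. We assume linearity only within the policy class.

*Temporal Difference Algorithms.* Our critic builds on LSTD (Bradtke and Barto, 1996). Ni et al. (2022) and Tosatto et al. (2022) estimate gradients by differentiating the Bellman equation, and we borrow this idea. On a fixed dataset, LSTD needs an invertibility condition (Perdomo et al., 2022), and linearity alone does not make evaluation tractable (Wang et al., 2021; Zanette, 2021). Zanette also observes that an online learner can locate the missing direction and probe it. Growing a collection of data distributions recalls the policy covers of Agarwal et al. (2020). What is new here is a repair rule whose total cost, over the whole policy class, is bounded without Bellman completeness or a simulator.

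**Our Contributions**

- Our main result is an actor-critic algorithm that finds $\theta$ with $\|\nabla J(\theta)\|\le\epsilon$ and $\lambda_{\max}(\nabla^2J(\theta))\le\epsilon$ from $\tilde O(\epsilon^{-2})$ samples in total (Theorem 4.3). Its assumptions are implied by those of Mu and Klabjan. It also covers critics with approximation error, a case they leave open.
- We show that the exponent $2$ is optimal (Theorem 4.4), and that any exponent below $3$ forces exponential dependence on the critic dimension (Theorem 4.5).
- Without a critic, the same actor reaches curvature tolerance $\epsilon$ with $\tilde O(M\epsilon^{-3})$ samples, where $M$ is the number of policy parameters (Theorem 3.4). Khorasani et al. reach tolerance $\sqrt\epsilon$ with this exponent, without the factor $M$.

Section 2 fixes notation. Section 3 treats biased policy gradient in general and the estimator without a critic. Section 4 presents the critic, the main result, and the lower bounds. Section 5 concludes, and the appendices contain the proofs.

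## 2. Problem Formulation

### 2.1 Markov Decision Process

The MDP has countable state and action spaces $\mathcal S,\mathcal A$, transition kernel $\mathcal P$, reward function $\mathcal R$, initial distribution $\rho_0$, and discount factor $\gamma\in(0,1)$. Write $h=1/(1-\gamma)$. A known class of policies $\pi_\theta$, $\theta\in\mathbb R^M$, has value functions $V_\theta$ and $Q_\theta$. The objective is $J(\theta)=\mathbb E_{s\sim\rho_0}V_\theta(s)$.

The learner may act or restart from $\rho_0$. Each observed state counts as one *sample*. Sums over actions under a known policy cost no samples.

We write $\|u\|_A=(u^\top Au)^{1/2}$, and $\partial_v^k$ for the $k$-th directional derivative along $v$. A function is *$\beta$-regular* if its value, gradient and Hessian have norm at most $\beta$ and its Hessian is $\beta$-Lipschitz.

### 2.2 Policy Gradient Algorithm

> **Algorithm 1: Biased Policy Gradient with Curvature Steps**
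>
> **Input:** $\theta_0$, tolerances $\epsilon,\omega\in(0,1]$, and the constant $\beta$ of Section 3.1.
>
> For $t=0,1,\dots$, obtain a vector $\hat G_t$ and a symmetric matrix $\hat H_t$ from Algorithm 2 or Algorithm 3. Then:
> 1. If $\|\hat G_t\|>3\epsilon/4$, set $\theta_{t+1}=\theta_t+\frac{\epsilon}{2\beta}\hat G_t/\|\hat G_t\|$.
> 2. Otherwise, if $\lambda_{\max}(\hat H_t)>3\omega/4$, set $\theta_{t+1}=\theta_t\pm\frac\omega\beta v_t$, where $v_t$ is a unit top eigenvector and the sign is a fresh fair coin.
> 3. Otherwise, return $\theta_t$.

The estimates may be biased and may depend on the past in any way. We will only need
$$\|\hat G_t-\nabla J(\theta_t)\|\le\epsilon/4,\qquad\|\hat H_t-\nabla^2J(\theta_t)\|\le\omega/4.\tag{1}$$

### 2.3 Second-Order Stationary Points

**Definition 2.1.** A point $\theta$ is an *$(\epsilon,\omega)$-second-order stationary point* (SOSP) if $\|\nabla J(\theta)\|\le\epsilon$ and $\lambda_{\max}(\nabla^2J(\theta))\le\omega$.

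The usual $\epsilon$-SOSP is the case $\omega=\sqrt{\chi\epsilon}$, where $\chi$ is a Lipschitz constant of the Hessian. We write $\bar\epsilon=\min\{\epsilon,\omega\}$.

## 3. Second-Order Convergence of Vanilla Policy Gradient

Without a critic, we reuse trajectories inside a small ball through per-decision importance sampling (Precup et al., 2000). For a trajectory $\tau$ drawn from $\pi_{\bar\theta}$, define
$$f_\tau(\theta)=\sum_t\gamma^t\mathcal R(s_t,a_t)Z_t(\theta),\qquad Z_t(\theta)=\prod_{i=0}^t\frac{\pi_\theta(a_i|s_i)}{\pi_{\bar\theta}(a_i|s_i)}.$$
Given a radius $r$, the *anchors* of a run are defined by $\bar\theta_0=\theta_0$ and the following rule: $\bar\theta_t=\theta_t$ if $\|\theta_t-\bar\theta_{t-1}\|>r$, and $\bar\theta_t=\bar\theta_{t-1}$ otherwise.

> **Algorithm 2: Monte-Carlo Estimator**
>
> At each new anchor, draw $n$ trajectories of length $H$ from its policy. Return the gradient and Hessian at $\theta_t$ of the average of $f_\tau$ over the current anchor's trajectories.

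### 3.1 Assumptions

We use Assumption 3.1 of Mu and Klabjan, with the rewards rescaled.

**Assumption 3.1.** For all $s,a,\theta$, we have $|\mathcal R(s,a)|\le1$, $\|\nabla\log\pi_\theta(a|s)\|\le G$ and $\|\nabla^2\log\pi_\theta(a|s)\|\le B$. Moreover, $\nabla^2\log\pi_\theta(a|s)$ is $\iota$-Lipschitz in $\theta$.

Set
$$g=\max\{1,G,B^{1/2},\iota^{1/3}\},\qquad r=\frac1{2gh},\qquad\beta=72g^3(4h)^4.$$

**Lemma 3.2.** For every finite or infinite trajectory, $f_\tau$ is $\beta$-regular on the ball of radius $r$ around $\bar\theta$. The functions $V_\theta(s)$, $Q_\theta(s,a)$ and $J(\theta)$ are $\beta$-regular on $\mathbb R^M$.

*Proof.* See Appendix A.1.

### 3.2 Main Result

**Theorem 3.3.** Suppose Assumption 3.1 holds, and let $\delta\in(0,1)$. Let $t^*$ be the first iteration at which Algorithm 1 returns or fails to receive estimates satisfying (1). Set
$$T=\lceil\log_2(4/\delta)\rceil\left\lceil48h\beta^2(\epsilon^{-2}+\omega^{-3})\right\rceil,\qquad K_0=\lceil\log_2(4/\delta)\rceil\left\lceil\frac{48h}{r^2\bar\epsilon}\right\rceil.$$
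With probability at least $1-\delta/2$, we have $t^*<T$ and at most $K_0$ anchors occur up to time $t^*$. If (1) holds at $t^*$, then $\theta_{t^*}$ is an $(\epsilon,\omega)$-SOSP.

*Proof.* See Appendix A.2.

**Theorem 3.4.** Suppose Assumption 3.1 holds. With $n,H$ as in Appendix B and with probability at least $1-\delta$, Algorithm 1 with Algorithm 2 returns an $(\epsilon,\omega)$-SOSP after
$$\mathrm{poly}(g,h)\cdot\tilde O\big(M(\epsilon^{-3}+\omega^{-3})\big)$$
samples.

*Proof.* See Appendix B.

In our theorems, $\tilde O$ hides only logarithmic factors, including those in $1/\delta$.

## 4. Second-Order Convergence of Actor-Critic Policy Gradient

Theorem 3.4 uses about $1/\bar\epsilon$ batches of size $1/\bar\epsilon^2$. We now show that, with a linear critic, the number of batches need only grow logarithmically in $1/\bar\epsilon$.

### 4.1 A Critic That Reuses Its Data

#### 4.1.1 Setup

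Let $\phi:\mathcal S\times\mathcal A\to\mathbb R^N$ be known features. A *roll-in* is a finite sequence of policy parameters. To execute it, we restart from $\rho_0$, take one step with each listed policy in order, and record the last transition $(s,a,s')$ and its reward. The empty roll-in records only $s'\sim\rho_0$.

A *batch* consists of $n$ independent executions of one roll-in. We write $\hat{\mathbb E}_j$ for the average over batch $j$, and abbreviate $\phi=\phi(s,a)$. The critic starts with batch $0$, whose roll-in is empty, and batch $1$, whose roll-in is $(\theta_0)$. It never discards a batch.

For a parameter $\theta$ and a direction $v$, let
$$\psi_k(s)=\partial_v^k\sum_a\pi_\theta(a|s)\phi(s,a).$$
Given $\lambda>0$, define
$$\Lambda_j=\lambda I+\hat{\mathbb E}_j[\phi\phi^\top],\qquad A_j=\Lambda_j-\gamma\hat{\mathbb E}_j[\phi\,\psi_0(s')^\top],\qquad W_j=A_j^\top\Lambda_j^{-1}A_j\qquad(j\ge1),$$
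$$C_j=\lambda I+\hat{\mathbb E}_j\Big[\sum_{a'}\pi_\theta(a'|s')\phi(s',a')\phi(s',a')^\top\Big]\qquad(j\ge0).$$
The matrix $W_j$ measures how well batch $j$ determines the critic weights of $\pi_\theta$. The matrix $C_j$ measures how an error in those weights affects the values at the next state.

> **Algorithm 3: Actor-Critic Estimator**
>
> **Input:** $\theta$ and the stored batches.
> 1. Choose a probability vector $p$ such that $W=\sum_{j\ge1}p_jW_j$ satisfies $W_j\preceq2NW$ for all $j\ge1$.
> 2. **Test** whether $C_l\preceq8Nh^2W$ for all $l\ge0$.
> 3. **Repair.** If the test fails, take $u$ with $\max_l\|u\|_{C_l}^2>8Nh^2\|u\|_W^2$, and let $l$ attain the maximum. Append $\theta$ to a copy of the roll-in of batch $l$, collect a new batch with it, and go to step 1.
> 4. For a scalar function $y$ of a transition, let
> $$\mathrm{Solve}(y)=W^{-1}\sum_{j\ge1}p_jA_j^\top\Lambda_j^{-1}\hat{\mathbb E}_j[\phi y].$$
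> Compute $w_k=\mathrm{Solve}(y_k)$ for $k=0,1,2$, where
> $$y_0=\mathcal R(s,a),\qquad y_1=\gamma\psi_1(s')^\top w_0,\qquad y_2=\gamma\psi_2(s')^\top w_0+2\gamma\psi_1(s')^\top w_1.$$
> 5. Set $\hat J_k=\hat{\mathbb E}_0\big[\sum_{i\le k}\binom ki\psi_{k-i}(s')^\top w_i\big]$. Return $\hat G$ and the symmetric matrix $\hat H$ defined by $\hat J_1=\hat G^\top v$ and $\hat J_2=v^\top\hat Hv$ for all $v$.

Step 1 is feasible by the argument of Kiefer and Wolfowitz (1960). If $p$ maximizes $\log\det W$ on the span of the ranges of the $W_j$, first-order optimality gives $\mathrm{tr}(W^{-1}W_j)\le N$, and hence $W_j\preceq NW$. The factor $2$ allows an approximate maximizer.

In step 4, $W$ is invertible because the test has passed. Step 5 is well defined because Solve is linear, so $\hat J_1$ is linear in $v$ and $\hat J_2$ is a quadratic form in $v$.

#### 4.1.2 Assumptions

**Assumption 4.1.** The features satisfy $\|\phi(s,a)\|\le1$, and $\|u\|\le\kappa\sup_{s,a}|\phi(s,a)^\top u|$ for all $u$. For some $\epsilon_{app}\in[0,1]$ and every $\theta$, there is $w(\theta)$ with
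$$\sup_{s,a}|Q_\theta(s,a)-\phi(s,a)^\top w(\theta)|\le\epsilon_{app}.$$

The condition involving $\kappa$ is only a normalization. By John's theorem, restricting to the span of the features and changing coordinates gives $\kappa\le\sqrt N$.

The assumptions of Mu and Klabjan imply Assumption 4.1 with $\epsilon_{app}=0$. Their Assumption 4.9 gives zero Bellman residual under a distribution of full support, which forces $Q_\theta$ to be linear. Their Assumption 4.6 states that the on-policy TD matrix $A$ satisfies $A+A^\top\succeq\varsigma I$. Since $u^\top(A+A^\top)u\le4\sup|\phi^\top u|^2$ and $\mathrm{tr}(A+A^\top)\le4$, it gives $\kappa\le2/\sqrt\varsigma$ and $N\le4/\varsigma$.

#### 4.1.3 Finite-Sample Guarantee for the Critic

For $\eta\in(0,1]$ and $T\ge1$, set
$$\lambda=(8h\eta)^2,\qquad K=2+\left\lceil N(4h)^N\log(1+1/\lambda)\right\rceil,$$
$$\Gamma=27(8Nh^2)^{3/2}g^6\big(16h\kappa\beta+\sqrt N+7g^2\beta\big).$$
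Let $n$ be the least positive integer such that
$$12\beta\sqrt{\ell/n}\le\eta,\qquad\text{where }\ \ell=(2M+N)\log(5nT)+\log\frac{20N(K+1)}\delta.$$

**Theorem 4.2.** Suppose Assumptions 3.1 and 4.1 hold. Call Algorithm 3 at any number of adaptively chosen points with $\|\theta-\theta_0\|\le T$. With probability at least $1-\delta/2$, both of the following hold.

(i) At most $K$ batches, containing at most $nK^2$ samples, are collected in total.

(ii) At every call, for every unit vector $v$ and $k\in\{0,1,2\}$,
$$|\hat J_k-\partial_v^kJ(\theta)|\le\Gamma\max\{\eta,\ \epsilon_{app}^{1-k/3}\}.$$

*Proof.* See Appendix C.

### 4.2 Main Result

**Theorem 4.3.** Suppose Assumptions 3.1 and 4.1 hold. Let $\epsilon,\omega\in(0,1]$ satisfy $\epsilon\ge4\Gamma\epsilon_{app}^{2/3}$ and $\omega\ge4\Gamma\epsilon_{app}^{1/3}$, which is no restriction when $\epsilon_{app}=0$. Take $T$ from Theorem 3.3 and $\eta=\bar\epsilon/(4\Gamma)$. With probability at least $1-\delta$, Algorithm 1 with Algorithm 3 returns an $(\epsilon,\omega)$-SOSP within $T$ iterations, using at most
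$$nK^2=\Big(\frac4{1-\gamma}\Big)^{2N}\mathrm{poly}(N,g,h,\kappa)\cdot\tilde O\big(M(\epsilon^{-2}+\omega^{-2})\big)$$
samples in total.

*Proof.* Steps have length at most $1$, so the first $T$ iterates lie within distance $T$ of $\theta_0$. On the event of Theorem 4.2, condition (1) holds at all of them, and at most $nK^2$ samples are drawn. Intersect this event with that of Theorem 3.3. ∎

In particular, under the hypotheses of Theorem 4.11 of Mu and Klabjan, an $\epsilon$-SOSP is found in $\tilde O(\epsilon^{-2})$ iterations and $\tilde O(\epsilon^{-2})$ samples. Their bounds are $\tilde O(\epsilon^{-6.5})$ and $\tilde O(\epsilon^{-14.5})$. Our constant depends only on quantities that their notation also hides, but theirs is not exponential in $N$.

### 4.3 Lower Bounds

Both lower bounds apply to every randomized algorithm that observes states and rewards and may choose any action.

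**Theorem 4.4.** For $\epsilon\le1/8$, there are two MDPs satisfying Assumptions 3.1 and 4.1, with $M=1$, $N=2$, $\epsilon_{app}=0$ and absolute constants $g,\kappa$, such that the following holds. Any algorithm that finds $\|\nabla J(\theta)\|\le\epsilon$ with probability at least $2/3$ on both needs at least $\epsilon^{-2}/288$ samples.

*Proof.* See Appendix D.

**Theorem 4.5.** For every $a<3$, there is a constant $C$ such that the following holds for all sufficiently small $\epsilon$. There is a family of finite MDPs with $\gamma=1/2$, differing only in $\mathcal P$, that satisfy Assumptions 3.1 and 4.1 with
$$\epsilon_{app}=0,\qquad M,N\le C\log(1/\epsilon),\qquad g,\kappa\le\log^C(1/\epsilon).$$
For every algorithm that uses at most $\epsilon^{-a}$ samples, there is a member of the family on which it returns an $(\epsilon,\epsilon^{1/3})$-SOSP with probability at most $1/5$.

*Proof.* See Appendix E.

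On these instances $\chi$ is polylogarithmic in $1/\epsilon$, so the bound also applies to the usual $\epsilon$-SOSP. Consider any guarantee of the form $f(N)\,\mathrm{poly}(M,g,\kappa,\log\frac1\epsilon)\,\epsilon^{-a}$ with $a<3$ and $f$ nondecreasing. Applying the theorem with an exponent between $a$ and $3$ shows that $f(N)\ge e^{\Omega(N)}$. At $\gamma=1/2$, Theorem 4.3 has $f(N)=e^{O(N)}$.

## 5. Conclusion

A linear critic of fixed dimension makes the sample complexity of finding an $\epsilon$-SOSP $\tilde\Theta(\epsilon^{-2})$ for general smooth policy classes. Once the critic dimension reaches order $\log(1/\epsilon)$, the worst-case exponent returns to $3$.

Our algorithm uses Hessian estimates, stores its data, and switches policies within an episode. We claim no new rate for the unmodified TD(0) algorithm. The instances of Theorem 4.5 are not ergodic, so we leave open whether mixing and coverage assumptions permit polynomial dependence on $N$. We also do not know whether the dependence on $\epsilon_{app}$ is optimal.

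## Appendix A. Proof of Theorem 3.3

### A.1 Key Lemmas

*Proof of Lemma 3.2.* On the ball, $Z_t\le e^{(t+1)/(2h)}$. Since $\gamma\le e^{-1/h}$, this gives $\gamma^tZ_t\le2(1-\frac1{4h})^t$. Differentiating $Z_t=\exp(\log Z_t)$ gives
$$\|D^kZ_t\|\le k!\,g^k(t+1)^kZ_t\qquad(k\le3),$$
where for $k=3$ the left side means the local Lipschitz constant of the Hessian. Using $\sum_tq^t(t+1)^k\le k!/(1-q)^{k+1}$, we obtain
$$\|D^kf_\tau\|\le2(k!)^2g^k(4h)^{k+1}\le\beta.$$

On the ball, $V_\theta(s)$ is the expectation of $f_\tau(\theta)$ over infinite trajectories of $\pi_{\bar\theta}$ started at $s$. As $\bar\theta$ is arbitrary, $V_\theta(s)$ is $\beta$-regular everywhere. The claims for $J$ and $Q_\theta=\mathcal R+\gamma\mathcal PV_\theta$ follow, using $|Q_\theta|\le h$. ∎

The next lemma is a standard covering bound. It lets us reuse data at points that depend on that data.

**Lemma A.1.** Let $X_1,\dots,X_n$ be independent. Let $z$ range over a subset of a ball of radius $2T$ in $\mathbb R^d$, where $T\ge1$. Suppose $|F(z;x)|\le b$ and $F$ is $b$-Lipschitz in $z$, where $b\ge1$. Let $\ell\ge d\log(5nT)+\log(2/\delta')$. Each of the following holds for all $z$ simultaneously, with probability at least $1-\delta'$.

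(a) For fixed weights with $\sum_ic_i^2\le n$,
$$\Big|\frac1n\sum_ic_i\big(F(z;X_i)-\mathbb EF(z;X_i)\big)\Big|\le4b\sqrt{\ell/n}.$$

(b) If the $X_i$ are identically distributed and $F\in[0,1]$,
$$\Big|\Big(\frac1n\sum_iF(z;X_i)\Big)^{1/2}-\big(\mathbb EF(z;X_1)\big)^{1/2}\Big|\le4b\sqrt{\ell/n}.$$

*Proof.* Take a $1/n$-net of size at most $(5nT)^d$.

For (a), Hoeffding's inequality and a union bound give deviation at most $b\sqrt{2\ell/n}$ on the net. Leaving the net adds at most $2b/n$.

For (b), use the relative-entropy form of Hoeffding's inequality and $\mathrm{KL}(q\|p)\ge(\sqrt q-\sqrt p)^2$. At a fixed point, the deviation exceeds $x$ with probability at most $2e^{-nx^2}$. A union bound gives $\sqrt{\ell/n}$ on the net, and leaving the net adds at most $2\sqrt{b/n}$. ∎

### A.2 Proof of Theorem 3.3

The last claim follows from (1) and the stopping rule. For the others, let $\mathcal F_t$ contain the history through the estimates of iteration $t$, but not its coin. Let $N_t$ count anchor changes up to time $t$, and set
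$$X_t=\|\theta_t-\bar\theta_t\|^2+r^2N_t.$$
The anchor rule gives $X_{t+1}\le\|\theta_{t+1}-\bar\theta_t\|^2+r^2N_t$. Consider an iteration $t<t^*$.

- A gradient step has length $s=\epsilon/(2\beta)$. It increases $J$ by at least $s\epsilon/2-\beta s^2/2=s\epsilon/4$. It increases $X$ by at most $2rs+s^2\le3s$.
- A curvature step has length $s=\omega/\beta$, and its linear terms have mean zero. It increases $J$ in expectation by at least $s^2\omega/4-\beta s^3/6=s^2\omega/12$. It increases $X$ in expectation by at most $s^2$.

In both cases, with $\mu=\min\{\epsilon^2/(8\beta),\ \omega^3/(12\beta^2)\}$,
$$\mathbb E[J(\theta_{t+1})-J(\theta_t)\mid\mathcal F_t]\ge\max\Big\{\mu,\ \frac{\bar\epsilon}{12}\mathbb E[X_{t+1}-X_t\mid\mathcal F_t]\Big\}.$$

Sum this from a stopping time $t_0\le t^*$, first over a bounded number of steps and then by monotone convergence. Since $|J|\le h$, we get $\mathbb E[t^*-t_0\mid\mathcal F_{t_0}]\le2h/\mu$. If $t_0$ is zero or an anchor change, then $X_{t_0}=r^2N_{t_0}$, and we also get
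$$\mathbb E[N_{t^*}-N_{t_0}\mid\mathcal F_{t_0}]\le\frac{24h}{r^2\bar\epsilon}.$$

By Markov's inequality, each further block of $\lceil4h/\mu\rceil$ iterations is completed by time $t^*$ with conditional probability at most $1/2$. The same holds for each further block of $\lceil48h/(r^2\bar\epsilon)\rceil$ anchor changes. Hence $\mathbb P(t^*\ge T)\le\delta/4$ and $\mathbb P(N_{t^*}\ge K_0)\le\delta/4$. ∎

## Appendix B. Noise and Bias Bounds for Vanilla Policy Gradient

*Proof of Theorem 3.4.* Let $J_H=\mathbb Ef_\tau$ be the truncated objective. For $k=1,2$, the bound on $D^kZ_t$ at $\bar\theta=\theta$ gives
$$\|D^k(J-J_H)\|\le\sum_{t\ge H}2g^2(t+1)^2\gamma^t\le\beta\gamma^{H/2}.$$
This is at most $\bar\epsilon/8$ for $H=\lceil2h\log(8\beta/\bar\epsilon)\rceil$.

At each of the first $K_0$ anchors, condition on the past and apply Lemma A.1(a) to $\partial_v^kf_\tau(\theta)$ for $k=1,2$. Use $z=(\theta-\bar\theta,v)$ with $\|v\|=1$, unit weights, $b=3\beta$ and $\delta'=\delta/(4K_0)$. Choose the least $n$ with
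$$12\beta\sqrt{\frac{2M\log(5n)+\log(8K_0/\delta)}n}\le\frac{\bar\epsilon}8.$$
Then, with probability at least $1-\delta/2$, condition (1) holds throughout the balls of these anchors. Theorem 3.3 now gives an $(\epsilon,\omega)$-SOSP from at most $K_0n(H+1)$ samples. ∎

## Appendix C. Proof of Theorem 4.2

### C.1 Key Lemmas and Proof Sketch

We first fix one concentration event that is uniform in $\theta$. The rest of the proof is deterministic. Each repair removes a fixed fraction of the volume of a convex body, which bounds the number of batches. When the test passes, it controls the error in the three linear systems.

Let $m_j(\theta,u)=\mathbb E\sum_{a'}\pi_\theta(a'|s')(\phi(s',a')^\top u)^2$, where $s'$ comes from a fresh execution of the roll-in of batch $j$.

**Lemma C.1.** With probability at least $1-\delta/2$, the following hold for all collected batches $j\le K$, all $\|\theta-\theta_0\|\le T$, all unit vectors $u,v$, and $k\le2$:
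$$\Big\|\hat{\mathbb E}_j\big[\phi\,\big(\partial_v^kV_\theta(s')-\mathbb E[\partial_v^kV_\theta(s')\mid s,a]\big)\big]\Big\|_{\Lambda_j^{-1}}\le\sqrt N\eta\qquad(j\ge1),\tag{2}$$
$$\big|\hat{\mathbb E}_0[\partial_v^kV_\theta(s')]-\partial_v^kJ(\theta)\big|\le\eta,\tag{3}$$
$$\Big|\|u\|_{C_j}-\sqrt{\lambda+m_j(\theta,u)}\Big|\le\eta.\tag{4}$$
Moreover, if batch $j$ was obtained by appending $\theta$ to the roll-in of batch $l$, then
$$\Big|\|u\|_{\Lambda_j}-\sqrt{\lambda+m_l(\theta,u)}\Big|\le\eta.\tag{5}$$

*Proof.* Condition on everything that precedes batch $j$. Its roll-in is then fixed and its records are i.i.d. We apply Lemma A.1 with $b=3\beta$ and $z=(\theta-\theta_0,v,u)$, which Lemma 3.2 permits.

For (2), condition also on the pairs $(s_i,a_i)$ of the batch. The next states remain independent. Apply part (a) once for each coordinate, with that coordinate of $\Lambda_j^{-1/2}\phi(s_i,a_i)$ as the weight $c_i$. These weights satisfy $\sum_ic_i^2\le n$.

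Bound (3) is part (a) with unit weights. Bounds (4) and (5) follow from part (b), because $x\mapsto\sqrt{\lambda+x^2}$ is $1$-Lipschitz. For (5), the recorded state $s$ of batch $j$ has the law of $s'$ under roll-in $l$, and $a\sim\pi_\theta(\cdot|s)$. Hence $\mathbb E(\phi^\top u)^2=m_l(\theta,u)$.

There are at most $5N$ applications per batch. Take $\delta'=\delta/(10N(K+1))$ and use a union bound. ∎

We work on this event from now on. We also use two consequences of the Cauchy–Schwarz inequality. For any scalar function $y$,
$$\|\hat{\mathbb E}_j[\phi y]\|_{\Lambda_j^{-1}}\le(\hat{\mathbb E}_jy^2)^{1/2}.\tag{6}$$
Since $|\partial_v^i\pi_\theta|\le i!\,g^i\pi_\theta$ for unit $v$ and $i\le2$, every vector $e$ satisfies
$$\big(\hat{\mathbb E}_j(\psi_i(s')^\top e)^2\big)^{1/2}\le i!\,g^i\|e\|_{C_j}.\tag{7}$$

**Lemma C.2.** Let $\mathcal B\subset\mathbb R^N$ be a symmetric convex body, let $\Lambda\succ0$, and let $t\in(0,1)$. Suppose some $u\in\mathcal B$ has $\|u\|_\Lambda\ge1/(1-t)$. Then $\mathcal B'=\{x\in\mathcal B:\|x\|_\Lambda\le1\}$ satisfies
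$$\mathrm{vol}(\mathcal B')\le(1-t^N)\,\mathrm{vol}(\mathcal B).$$

*Proof.* Let $f(x)=u^\top\Lambda x/\|u\|_\Lambda$, so that $|f|\le1$ on $\mathcal B'$. The set $(1-t)u+t\{x\in\mathcal B:f(x)>0\}$ lies in $\mathcal B$ and has volume $t^N\mathrm{vol}(\mathcal B)/2$. On this set $f>1$. So the set and its negative are disjoint from each other and from $\mathcal B'$. ∎

### C.2 Proof of Part (i)

Let $t=1/(4h)$. Consider a repair that creates a batch of index at most $K$, with vector $u$ and maximizing index $l$. For every existing batch $j\ge1$, inequalities (6) and (7) give
$$\|u\|_{\Lambda_j}-\gamma\|u\|_{C_l}\le\|A_ju\|_{\Lambda_j^{-1}}=\|u\|_{W_j}\le\sqrt{2N}\,\|u\|_W<\frac{\|u\|_{C_l}}{2h}.$$
Therefore $\max_j\|u\|_{\Lambda_j}\le(1-2t)\|u\|_{C_l}$.

By (4), (5) and $\|u\|_{C_l}\ge\sqrt\lambda\|u\|$, the new batch satisfies
$$\|u\|_{\Lambda_{\rm new}}\ge\|u\|_{C_l}-2\eta\|u\|\ge(1-t)\|u\|_{C_l}.$$
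Since $1-2t\le(1-t)^2$, we conclude that
$$\max_j\|u\|_{\Lambda_j}\le(1-t)\|u\|_{\Lambda_{\rm new}}.$$

Let $\mathcal B=\{x:\|x\|_{\Lambda_j}\le1\text{ for all existing }j\ge1\}$, and scale $u$ to lie on its boundary. By Lemma C.2, the repair multiplies $\mathrm{vol}(\mathcal B)$ by at most $1-t^N$. The body $\mathcal B$ always lies between the Euclidean balls of radii $(1+\lambda)^{-1/2}$ and $\lambda^{-1/2}$.

If batch $K$ were collected, there would have been $K-1$ repairs, so
$$e^{-(K-1)t^N}\ge(1+1/\lambda)^{-N/2}.$$
This contradicts the choice of $K$. Thus only batches $0,\dots,K-1$ can occur. Batch $j$ has a roll-in of length at most $j$, so the number of samples is at most $n\sum_{j<K}(j+1)\le nK^2$. ∎

### C.3 Proof of Part (ii)

Fix a call after its test has passed, and fix a unit vector $v$. Write $\partial=\partial_v$, $\varrho=\sqrt{8Nh^2}$ and $|e|=\max_{l\ge0}\|e\|_{C_l}$.

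*Step 1: Stability of Solve.* For any $y$ and $w$, let $e=\mathrm{Solve}(y)-w$. Then
$$\|e\|_W^2=\sum_jp_j(A_je)^\top\Lambda_j^{-1}\big(\hat{\mathbb E}_j[\phi y]-A_jw\big).$$
The Cauchy–Schwarz inequality and the test give
$$|e|\le\varrho\|e\|_W\le\varrho\max_{j\ge1}\big\|\hat{\mathbb E}_j[\phi y]-A_jw\big\|_{\Lambda_j^{-1}}.\tag{8}$$

*Step 2: Comparison weights.* Let $\nu=\max\{\eta,\epsilon_{app}^{1/3}\}\le1$ and $w^\pm=w(\theta\pm\nu v)$. Define
$$w_0^*=w(\theta),\qquad w_1^*=\frac{w^+-w^-}{2\nu},\qquad w_2^*=\frac{w^+-2w(\theta)+w^-}{\nu^2}.$$
Let $\Delta_k=\phi^\top w_k^*-\partial^kQ_\theta$. Taylor's theorem and Assumption 4.1 bound $|\Delta_0|$, $|\Delta_1|$ and $|\Delta_2|$ by $\nu^3$, $(1+\beta/6)\nu^2$ and $(4+\beta/3)\nu$ respectively. Thus $|\Delta_k|\le\beta\nu^{3-k}$ everywhere, and $\|w_k^*\|\le2\kappa\beta$.

Let $V_k^*=\sum_{i\le k}\binom ki\psi_{k-i}^\top w_i^*$. Apply Leibniz's rule to $V_\theta=\sum_a\pi_\theta Q_\theta$. Since $\binom ki(k-i)!\,g^{k-i}\le2g^2$, we get
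$$|V_k^*-\partial^kV_\theta|\le6g^2\beta\nu^{3-k}.\tag{9}$$

*Step 3: Residuals.* Let $e_k=w_k-w_k^*$. Differentiating the Bellman equation gives
$$\partial^kQ_\theta(s,a)=\mathbf 1_{k=0}\,\mathcal R(s,a)+\gamma\,\mathbb E[\partial^kV_\theta(s')\mid s,a].$$
Consequently $\hat{\mathbb E}_j[\phi y_k]-A_jw_k^*=-\lambda w_k^*+\hat{\mathbb E}_j[\phi(z_1+z_2+z_3)]$, where
$$z_1=\gamma\big(\partial^kV_\theta(s')-\mathbb E[\partial^kV_\theta(s')\mid s,a]\big),$$
$$z_2=\gamma(V_k^*-\partial^kV_\theta)(s')-\Delta_k(s,a),\qquad z_3=\gamma\sum_{i<k}\binom ki\psi_{k-i}(s')^\top e_i.$$
We bound the four contributions in the $\Lambda_j^{-1}$ norm.

- The regularization term is at most $2\kappa\beta\sqrt\lambda=16h\kappa\beta\eta$.
- The $z_1$ term is at most $\sqrt N\eta$, by (2).
- The $z_2$ term is at most $7g^2\beta\nu^{3-k}$, by (6) and (9).
- The $z_3$ term is at most $2g^2\sum_{i<k}|e_i|$, by (6) and (7).

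*Step 4: Combine terms.* Set $\eta_k=(16h\kappa\beta+\sqrt N)\eta+7g^2\beta\nu^{3-k}$, which is nondecreasing in $k$. Let $S_k=\sum_{i\le k}|e_i|$ and $S_{-1}=0$. By (8),
$$S_k\le\varrho\eta_k+3\varrho g^2S_{k-1},$$
so $S_k\le13\varrho^3g^4\eta_k$ for $k\le2$. Finally, (3), (7) and (9) give
$$|\hat J_k-\partial^kJ(\theta)|\le\eta+6g^2\beta\nu^{3-k}+2g^2S_k\le27\varrho^3g^6\eta_k\le\Gamma\max\{\eta,\epsilon_{app}^{1-k/3}\}.\qquad∎$$

## Appendix D. Proof of Theorem 4.4

Let $\mathcal S=\mathcal A=\{\pm1\}$ and $\mathcal R(s,a)=a$. Every state is drawn independently with mean $z\in\{\pm4\epsilon\}$, whatever the action. Take
$$\pi_\theta(a|s)=\tfrac12+\tfrac a4(\cos\theta+s\sin\theta),\qquad\phi(s,a)=(1,a)/\sqrt2.$$
All action probabilities exceed $1/7$. We have $J(\theta)=\frac h2(\cos\theta+z\sin\theta)$ and $Q_\theta(s,a)=a+\gamma J(\theta)$, so both assumptions hold.

If $|J'(\theta)|\le\epsilon$ for both values of $z$, then $|\sin\theta|\le2\epsilon$ and $|\cos\theta|\le1/2$. This is impossible. Hence the output laws of a successful algorithm on the two MDPs have total variation distance at least $1/3$.

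Each sample contributes relative entropy $4\epsilon\log\frac{1+4\epsilon}{1-4\epsilon}\le64\epsilon^2$. With $n$ samples, Pinsker's inequality gives $32n\epsilon^2\ge1/9$. ∎

## Appendix E. Proof of Theorem 4.5

### E.1 Key Lemmas and Proof Sketch

We build an objective whose SOSPs all lie at the end of a hidden chain, following the general approach of Carmon et al. (2020). As in Hollender and Zampetakis (2025), periodicity rules out easy solutions far from the origin. We then embed the objective in an MDP using nearly orthogonal features, a device used by Du et al. (2020). The policy keeps every $Q_\theta$ exactly linear through bootstrapping, in the spirit of Zanette (2021). Symbols introduced in this appendix are local to it.

Fix $c\in(0,1/4)$ with $3-4c\ge a$. Define $\alpha$ by $\epsilon=\alpha^{1+c}$, and set
$$T=\lfloor\alpha^{c-1}\rfloor,\qquad m=2\lceil4\log_2(1/\alpha)\rceil.$$
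Asymptotic notation refers to $\alpha\to0$. We call a function *tame* if it is $m^{O(1)}$-regular.

**Labels.** Put $v_0=v_1=0\in\mathbb R^m$ and $\mathcal V_1=\{0\}$. For $2\le t\le T+1$, let $\mathcal V_t\subset\{\pm1\}^m$ consist of the $2^{m/2}$ vectors whose first $m/2$ coordinates encode $t$. Draw the labels $v_t\in\mathcal V_t$ independently and uniformly.

Split $x\in[-4,4]^{3m}$ into three blocks of size $m$, and let $x^t$ denote block $t\bmod3$. For $1\le t\le T+1$, define
$$q_t(x)=\|x^{t-1}-v_{t-1}\|^2+\|x^t-v_t\|^2.$$
Any two of these functions share a block. Labels with different indices in the same block are at distance at least $2$. Therefore
$$q_s(x)<1\ \text{ and }\ q_t(x)<1\quad\Longrightarrow\quad|s-t|\le1.\tag{10}$$

**Objective.** Let $\sigma(y)=10y^3-15y^4+6y^5$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Define
$$b(x)=e^{\|x\|^2/m},\qquad\Omega(x)=\sum_i(|x_i|-2)_+^3,\qquad u(q)=\sigma(8q-1),\qquad U_t=\prod_{i=1}^tu(q_i),$$
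$$\chi_t=1-\sigma(4q_t-1),\qquad\psi_t=50mt-q_t-q_{t+1},\qquad\Psi_0=0,\qquad\Psi_t=(1-\chi_t)\Psi_{t-1}+\chi_t\psi_t,$$
$$F_t=-bU_t-\Omega+\alpha\Psi_t\qquad(0\le t\le T).$$
Write $F,U,\Psi$ for the case $t=T$. The term $-bU$ forms a flat ridge along the chain, and $\alpha\Psi$ tilts the ridge toward its end.

We have $1\le b\le e^{48}$. Since $q_t\le50m$, we also have $\psi_{t+1}\ge\psi_t$. By (10), at most two indices contribute near any point, so $U_t$ and $\Psi_t/T$ are tame. In particular, $\alpha\Psi_t$ is $\alpha^cm^{O(1)}$-regular.

**Lemma E.1.** Let $Z=m^{O(1)}$ and $x(\theta)=4\sin\theta$, applied coordinatewise. For small $\alpha$, every $(\epsilon,\epsilon^{1/3})$-SOSP of $F(x(\theta))/Z$ satisfies $q_T(x(\theta))<1$.

**Oracle.** A query is an element $v$ of $\mathcal V=\bigcup_{t\le T}\mathcal V_t$. If $v=v_t$, the answer is $y=(v_1,\dots,v_t,\xi)$, where $\xi\in\{\pm1\}^m$ is fresh, has independent coordinates, and has mean $\alpha v_{t+1}$. Every other query has answer $y=\emptyset$.

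**Lemma E.2.** There are MDPs, indexed by the labels and with the parameters stated in Theorem 4.5, such that $J(\theta)=F(x(\theta))/Z$ with $Z=m^{O(1)}$. Each sample can be simulated with at most one oracle query.

**Lemma E.3.** Let $n_0=\lfloor1/(100m\alpha^2)\rfloor$. An algorithm that makes at most $(T-1)n_0/2$ queries will query $v_T$ with probability at most $1/5$.

### E.2 Proof of Theorem 4.5

By Lemmas E.1 and E.2, a successful output reveals $v_T$ as the vector of signs of the block $x^T$. The algorithm can then query $v_T$ with one more query. For small $\alpha$,
$$\epsilon^{-a}+1\le\alpha^{c-3+4c^2}+1\le(T-1)n_0/2.$$
Lemma E.3 bounds the success probability by $1/5$ on average over the labels, and hence for some choice of labels. ∎

### E.3 Proof of Lemma E.1

*Step 1: Pass from $\theta$ to $x$.* Suppose $|x_i|>3$. Then $\partial_iU=0$, so $-\mathrm{sign}(x_i)\,\partial_iF\ge3-o(1)\ge2$. The gradient condition forces $|\cos\theta_i|\le Z\epsilon$. Consequently
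$$\partial_{\theta_i}^2F(x(\theta))=16\cos^2\theta_i\,\partial_i^2F-x_i\partial_iF\ge6-o(1),$$
which violates the curvature condition.

Thus $x\in[-3,3]^{3m}$, and $|4\cos\theta_i|\ge1$ for all $i$. The chain rule gives
$$\|\nabla F(x)\|\le Z\epsilon=o(\alpha),\qquad\lambda_{\max}(\nabla^2F(x))\le Z\epsilon^{1/3}+3Z\epsilon=o(1/m).\tag{11}$$

Suppose, for a contradiction, that $q_T\ge1$. Let $I=\{t\le T:q_t<1/4\}$. If $I\ne\emptyset$, let $s=\max I<T$. By (10), $I\subseteq\{s-1,s\}$, and near $x$ we have
$$\Psi=\psi_s+\chi_{s+1}(\psi_{s+1}-\psi_s),\qquad\|\nabla\Psi\|\le m^{O(1)}.\tag{12}$$

*Step 2: The case $U<\alpha^{1.1}$.* Here $I\ne\emptyset$. Put $j=s$ if $s-1\in I$ and $q_s>1/8$, and put $j=s+1$ otherwise. In both cases $q_j>1/8$.

The direction $d=-\nabla q_j/2$ moves blocks $j-1$ and $j$ toward their labels. It satisfies
$$\|d\|=\sqrt{q_j},\qquad\partial_dq_j=-2q_j,\qquad\partial_dq_{j\pm1}\le0,\qquad\partial_d\Omega\le0.$$
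If $q_s\le1/8$, then $\nabla U=0$. Otherwise $I\subseteq\{j-1,j\}$. In either case $\partial_dU\le0$.

We also have $\partial_d\Psi\ge2q_j$. When $j=s$, this holds because (10) gives $\Psi=\psi_s$ near $x$. When $j=s+1$, it follows from (12): both $\partial_d\psi_s$ and $\partial_d\psi_{s+1}$ are at least $2q_j$, while $\partial_d\chi_{s+1}\ge0$ and $\psi_{s+1}\ge\psi_s$.

Therefore $\|\nabla F\|\ge2\alpha\sqrt{q_j}-U\|\nabla b\|\ge\alpha/2$, which contradicts (11).

*Step 3: The case $U\ge\alpha^{1.1}$.* Now $q_t\in(1/8,1/4)$ for every $t\in I$. Let
$$\nu=\log u,\qquad S=\sum_{t\in I}\nu'(q_t),\qquad\Phi=\log(bU).$$
Let $d$ have blocks $d^i=v_i-x^i$ for $i\in\bigcup_{t\in I}\{t-1,t\}$, and zero blocks elsewhere. Then $\|d\|^2\le1/2$, and $q_t(x+zd)=(1-z)^2q_t(x)$ for $t\in I$. Hence
$$-\partial_d\Phi\ge\frac S4-o(1),\qquad\partial_d^2\Phi\le\frac1m+\sum_{t\in I}\big(4q_t^2\nu''(q_t)+2q_t\nu'(q_t)\big).\tag{13}$$

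Wherever $\partial_i\Omega\ne0$, we have $\partial_iU=0$, so $\partial_i(bU)$ and $\partial_i\Omega$ have the same sign. Thus
$$\|\nabla(bU)\|\le\|\nabla F\|+\alpha\|\nabla\Psi\|.\tag{14}$$

Suppose first that $U\le1/4$. Then some factor $u(q_t)$ is at most $\sqrt U\le1/2$. Since $\sigma'\ge\sigma^{2/3}$ on $[0,1/2]$, we get $S\ge8U^{-1/6}$. By (13), $\|\nabla(bU)\|\ge U^{5/6}\ge\alpha^{11/12}$. But (11), (12) and (14) bound this norm by $\alpha m^{O(1)}$, a contradiction.

Hence $U>1/4$, and (14) gives $\|\nabla\Phi\|=o(1/m)$. Since $\|x\|^2\ge q_1>1/8$, we have $\|\nabla\log b\|\ge0.7/m$. Since also $\|\nabla\log U\|\le S$, it follows that $S\ge1/(2m)$.

On the other hand, (13) gives $S=o(1)$. The function $\nu'$ is positive and continuous on $(1/8,1/4)$, and it diverges at $1/8$. So $q_t=1/4-o(1)$ for all $t\in I$. As $q\uparrow1/4$, we have $\nu''(q)/\nu'(q)\to-\infty$. Therefore $\nu''(q_t)\le-100\nu'(q_t)$ for small $\alpha$, and (13) yields
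$$\partial_d^2\Phi\le\frac1m-5S\le-\frac3{2m}.$$
It follows that
$$\partial_d^2(-bU)=bU\big(-\partial_d^2\Phi-(\partial_d\Phi)^2\big)\ge\frac1{4m}.$$
The function $\Omega$ is locally constant along $d$, and $\alpha\|\nabla^2\Psi\|=o(1/m)$. This contradicts (11). ∎

### E.4 Proof of Lemma E.2

*Step 1: Decompose the objective.* We have
$$F_t-F_{t-1}=bU_{t-1}(1-u(q_t))+\alpha\chi_t(\psi_t-\Psi_{t-1}).$$
This depends only on $v_1,\dots,v_t$, apart from the term $2\chi_t\langle x^{t+1},\alpha v_{t+1}\rangle$. For $y=(v_1,\dots,v_t,\xi)$, let $f(x;y)$ be this difference with $\alpha v_{t+1}$ replaced by $\xi$ in that term. Let $f(x;\emptyset)=0$. All these functions are tame.

Let $f_v(x)$ be the mean of $f(x;y)$ over the answer to query $v$. Then $F=F_0+\sum_vf_v$.

For $v\in\mathcal V_t$, write $x^v=x^t$ and set
$$D_v(x)=1-\sigma\big(4\|x^v-v\|^2-2\big).$$
Then $D_v=1$ wherever $f_v\ne0$. Near any point, at most one $D_v$ per block is nonzero. With $D=\mathrm{diag}(D_v)$ and $f=(f_v)$, we have $Df=f$.

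*Step 2: The MDP and its features.* Let $\zeta=10^{-3}$. Since $|\mathcal V|\le2^m$, there are unit vectors $e_v$ in dimension $O(m)$ with $|e_v^\top e_{v'}|\le\zeta$ for $v\ne v'$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality.

Write their Gram matrix as $I+E$, and set $X=(I+ED)^{-1}$. The absolute row sums of $ED$ are at most $3\zeta$. So $X$ exists, and the entries of $XE$ have magnitude at most $2\zeta$.

The states are an initial state $s_0$, an absorbing state $\perp$ with zero rewards and features, and all triples $(v,\pm,y)$. At every state other than $\perp$, the actions behave as follows.

- Action $(\mathrm{stop},\pm)$ has reward $\pm1$ and feature $(0,\pm1)$. It leads to $\perp$.
- Action $(v,\pm)$ has reward $0$ and feature $(\pm e_v,0)$. It leads to $(v,\pm,y)$, where $y$ is the oracle's answer to $v$.

Only the transitions depend on the labels, and each uses at most one query.

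*Step 3: The policy class.* Let $p_v(x)$ be proportional to $\exp(-2m\|x^v-v\|^2)$ within each block, with total mass $1/3$ per block. If $\|x^v-v\|^2\le3/4$, every other candidate in that block has squared distance at least $5/4$. Hence $p_v\ge1/6$ on the support of $D_v$.

At $\perp$, the policy is uniform. At any other state, with $x=x(\theta)$, set
$$\pi_\theta(\mathrm{stop},\pm)=\tfrac14\pm\tfrac\varrho2,\qquad\pi_\theta(v',\pm)=\tfrac{p_{v'}}4\pm\tfrac{\mu_{v'}}2.$$
The scalar $\varrho$ and the vector $\mu$ depend on the state. Choose $Z_1=m^{O(1)}$ at least four times every $|F_0(x)|$ and $|f(x;y)|$, and let $Z=2Z_1/\zeta$.

- At $s_0$, take $\varrho=F_0/Z$ and $\mu^\top=\zeta\mathbf 1^\top DX$.
- At $(v,\pm,y)$, take $\varrho=\pm f(x;y)/Z_1$, and let $\mu^\top$ be $\pm$ row $v$ of $2(I-X)$.

Since $I-X=XED$, in both cases $|\varrho|\le1/4$ and $|\mu_{v'}|\le4\zeta D_{v'}$. So these are positive probabilities that sum to one. They do not depend on the true labels.

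We check Assumption 3.1. The function $\log p_{v'}$ is tame, because the derivatives of its log-partition function are bounded by moments of tame quantities. The entries of $\mu$ are tame, because $\partial X=-XE(\partial D)X$ and locally at most three entries of $D$ are nonzero. Finally,
$$\log\pi_\theta(v',\pm)=\log(p_{v'}/4)+\log(1\pm2\mu_{v'}/p_{v'}).$$
The last term vanishes off the support of $D_{v'}$. On that support, $p_{v'}\ge1/6$ and $|2\mu_{v'}/p_{v'}|\le48\zeta$. The stop probabilities are tame and at least $1/8$. Thus $g=m^{O(1)}$.

*Step 4: Values.* Define the vector $Q=(I+E)f/(2Z_1)$. Since $Df=f$, we have $XQ=f/(2Z_1)$, or equivalently
$$Q=\tfrac12\big(f/Z_1+2(I-X)Q\big).$$
This is the Bellman equation at $\gamma=1/2$ for the assignment
$$Q_\theta(s,(v,\pm))=\pm Q_v,\qquad Q_\theta(s,(\mathrm{stop},\pm))=\pm1\qquad(s\ne\perp).$$
The terms $p_{v'}/4$ cancel because opposite actions have opposite values. By uniqueness, this assignment is the true action-value function. It is linear in the features, with
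$$w(\theta)=\Big(\frac1{2Z_1}\sum_vf_ve_v,\ 1\Big).$$
Moreover,
$$J(\theta)=F_0/Z+\zeta\mathbf 1^\top DXQ=F/Z.$$
We have $M=3m$ and $N=O(m)$, and the normalization in Section 4.1.2 gives $\kappa\le\sqrt N$. ∎

### E.5 Proof of Lemma E.3

For $1\le t<T$, let $\mathcal E_t$ be the event that one of $v_{t+1},\dots,v_T$ is queried before $v_t$ has been queried $n_0$ times.

Consider a modified oracle that answers $\emptyset$ to $v_{t+1},\dots,v_T$ and uses a uniform $\xi$ in its answers to $v_t$. Its transcript is independent of $v_{t+1},\dots,v_T$. There are at most $\alpha^{-3}$ queries, and each belongs to a single set $\mathcal V_i$. So the modified run queries one of these labels with probability at most $\alpha^{-3}2^{-m/2}\le\alpha$.

Given the labels, a true vector $\xi$ has relative entropy at most $m\alpha^2$ with respect to a uniform one. By Pinsker's inequality, the first $n_0$ answers to $v_t$ under the two oracles can be coupled to agree, except with probability $\sqrt{n_0m\alpha^2/2}<0.08$. Use the same randomness for everything else. If these answers agree and $\mathcal E_t$ occurs, the two runs coincide up to the first query of a later label. Hence $\mathbb P(\mathcal E_t)\le0.08+\alpha\le1/10$.

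The query budget allows at most $(T-1)/2$ labels to be queried $n_0$ times. If $v_T$ is queried, at least half of the $T-1$ events $\mathcal E_t$ therefore occur. By Markov's inequality, this has probability at most $1/5$. ∎
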